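\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}

\numberwithin{equation}{section}

\newcommand{\BM}{\mathrm{BM}}
\newcommand{\GC}{\mathrm{GC}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diam}{diam}

\title[Exact Brunn--Minkowski inequalities]
{Exact Brunn--Minkowski inequalities via concentration of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Watanabe deduced Gaussian concentration from an approximated Brunn--Minkowski
inequality. We prove a converse in which the dimension may grow: if a closed
weighted Riemannian manifold has Gaussian concentration with a constant larger
than $K>0$, then its $\ell^\infty$-product with suitable spheres satisfies the
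exact Brunn--Minkowski inequality of curvature $K$ and of some finite dimension.
This determines all concentration limits of Brunn--Minkowski spaces of curvature
$K\ge0$ and unrestricted dimension. It also shows that, on spaces with branching
geodesics, the inequality with $K>0$ allows every finitely presented fundamental
group.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
A \textit{metric measure space} $(X,d,\mu)$ is here a complete separable metric
space carrying a fully supported Borel probability measure. For $K\ge0$, we say
that it has \textit{Gaussian concentration} $\GC(K)$ if
\begin{equation}\label{GC}
\sqrt{K/2}\;d(A_0,A_1)\le\sqrt{-\log\mu(A_0)}+\sqrt{-\log\mu(A_1)}
\end{equation}
for all Borel sets $A_0,A_1$ of positive measure.

The curvature-dimension condition $\CD(K,N)$ implies the exact
Brunn--Minkowski inequality $0$-$\BM(K,N)$; see \cite{CMS,S}. Magnabosco,
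Portinale, and Rossi proved the converse for weighted Riemannian manifolds
\cite{MPR1}, and, with a strengthened inequality, for essentially non-branching
spaces \cite{MPR2}. Following Bonnefont \cite{B}, one may allow an error
$\epsilon$ in the position of intermediate points. The resulting condition
$\epsilon$-$\BM(K,N)$, recalled in Section 2, can hold on discrete spaces.
Watanabe \cite{W} derived Gaussian concentration from $\epsilon$-$\BM(n-1,n)$,
and his argument gives $\GC(K)$ from $\epsilon$-$\BM(K,N)$.

His bound does not involve $\epsilon$. Indeed, all he uses about the set of
intermediate points is that its measure is at most $1$. We ask how much is lost
in this step. Can the error $\epsilon$ be removed, and the exact inequality be
recovered from concentration alone, if one may add dimensions that Lipschitz
functions hardly see? The answer is yes. Let $S^m(R)$ be the round $m$-sphere of
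radius $R$ with its normalized volume.

\begin{thm}\label{main}
Let $0<K<K'$. Let $W$ be a closed connected Riemannian manifold with a smooth
positive probability density, and suppose that $W$ satisfies $\GC(K')$; it is
enough that $W$ satisfy $\epsilon$-$\BM(K',n)$ for some $\epsilon$ and $n$. Then
there is $R>0$ such that, for every sufficiently large $m$ and some $\ell$
depending on $m$, the space
$$W\times S^m(R)^{\ell},$$
with the product measure and the maximum of the distances of its $\ell+1$
factors, satisfies $0$-$\BM(K,N)$ for all sufficiently large $N$.
\end{thm}

The hypothesis is optimal up to the endpoint $K'=K$: if such a product satisfies
$0$-$\BM(K,N)$, then it satisfies $\GC(K)$, and so does its factor $W$. We give
no estimate for $N$. The product distance is geodesic but not Riemannian, and its
geodesics branch.

Watanabe observed that the diameter bound in the Bonnet--Myers theorem follows
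from $\epsilon$-$\BM(n-1,n)$ \cite[Lemma 3.1]{W}. The other half of that theorem,
the finiteness of the fundamental group, fails even for $\epsilon=0$.

\begin{cor}\label{group}
Given a finitely presented group, there is, for every sufficiently large $n$, a
closed manifold with this fundamental group which carries a geodesic distance and
a smooth measure satisfying $0$-$\BM(n-1,n)$.
\end{cor}

For general spaces, discrete ones included, the converse to Watanabe's theorem
takes the following form, with no loss in $K$. Limits are taken in Gromov's
concentration topology \cite{G,Sh}; see Section 5.

\begin{thm}\label{limits}
For $K\ge0$ and a metric measure space $X$, the following are equivalent.
\begin{enumerate}
\item $X$ satisfies $\GC(K)$.
\item $X$ is a limit of spaces satisfying $\epsilon_j$-$\BM(K,N_j)$ for some
$\epsilon_j\ge0$ and $N_j\in(1,\infty)$.
\item $X$ is a limit of compact geodesic spaces satisfying $0$-$\BM(K,N_j)$ for
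some $N_j\in(1,\infty)$.
\end{enumerate}
\end{thm}

Thus every consequence of the exact inequality which is independent of $N$ and
closed under concentration already follows from (\ref{GC}). For $K=0$, every
metric measure space is a limit. By contrast, $\CD(K,\infty)$ is itself closed
under concentration, by Funano--Shioya \cite{FS} and Kazukawa--Ozawa--Suzuki
\cite{KOS}.

The proof rests on the following feature of a maximum distance: while one factor
realizes the distance, an intermediate point is free to move in the others.
Rajala \cite{R} used this freedom in the $\ell^\infty$-plane to show that
$\CD(0,N)$ is not a local condition. We use it in both directions. If the sets
have small sections in the spheres, then motion in $W$ enlarges these sections.
If the target set has a large section, then motion in the spheres, which turns
out to cost no volume, spreads the other set over $W$.

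\section{Brunn--Minkowski inequality}

\noindent
For $\epsilon\ge0$ and $t\in(0,1)$, let $I_t^\epsilon(A_0,A_1)$ consist of the
points $x$ such that
$$|d(x_0,x)-td(x_0,x_1)|\le\epsilon,\qquad
|d(x,x_1)-(1-t)d(x_0,x_1)|\le\epsilon$$
for some $x_0\in A_0$ and $x_1\in A_1$. We write $I_t=I_t^0$. For $K\ge0$ and
$N\in(1,\infty)$, put
$$\tau^{(t)}_{K,N}(r)=t\Big(\frac{\sin tx}{t\sin x}\Big)^{(N-1)/N},
\qquad x=r\sqrt{\frac{K}{N-1}},$$
with the value $t$ if $x=0$ and $+\infty$ if $x\ge\pi$.

\begin{defn}\upshape
A metric measure space satisfies $\epsilon$-$\BM(K,N)$ if
\begin{equation}\label{BM}
\mu(I_t^\epsilon(A_0,A_1))^{1/N}\ge
\tau^{(1-t)}_{K,N}(r)\mu(A_0)^{1/N}+\tau^{(t)}_{K,N}(r)\mu(A_1)^{1/N}
\end{equation}
for all $t\in(0,1)$ and all nonempty Borel sets $A_0,A_1$, where $r=d(A_0,A_1)$.
\end{defn}

We have $\log\frac{\sin tx}{t\sin x}=\sum_{i\ge1}c_i(1-t^{2i})x^{2i}$ with
$c_i>0$ and $c_1=1/6$. Hence $\tau^{(t)}_{K,N}$ is nondecreasing, and the
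definition agrees with that of \cite{W} when $K=N-1$. Moreover,
\begin{equation}\label{tau}
t\,e^{(1-t^2)Kr^2/(6N)}\le\tau^{(t)}_{K,N}(r)\le t\,e^{(1-t^2)K_2r^2/(6N)}.
\end{equation}
The first inequality always holds. The second holds for any fixed $K_2>K$, all
$t$, and all $r$ in a bounded interval, once $N$ is large.

Throughout the paper, $\theta=t(1-t)$. For $n>0$, define $D_n$ by
$$n\log\big((1-t)e^{x/n}+te^{y/n}\big)=(1-t)x+ty+D_n(y-x).$$
For every real $k$, this gives
\begin{multline}\label{mean}
n\log\Big((1-t)e^{[x+(1-(1-t)^2)k/6]/n}+te^{[y+(1-t^2)k/6]/n}\Big)\\
=(1-t)x+ty+\theta k/2+D_n\big(y-x+(1-2t)k/6\big).
\end{multline}

\begin{lem}\label{D}
The function $D_n$ is nonnegative, convex, and nonincreasing in $n$, and
\begin{enumerate}
\item $D_{n+n'}(x+y)\le D_n(x)+D_{n'}(y)$;
\item $D_n(x)\ge\frac{\theta}{3}\min\{x^2/n,|x|\}$, and
$D_n(x)\le\theta x^2/n$ if $|x|\le n$;
\item $D_n(x)-D_{n'}(x)\ge(n'-n)\theta/4$ if $n\le n'\le|x|$.
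\end{enumerate}
\end{lem}

\begin{proof}
We have $D_n(x)=nD_1(x/n)$, $D_1(0)=D_1'(0)=0$, and
$\theta e^{-|z|}\le D_1''(z)\le\theta e^{|z|}$. Convexity gives (1), and
integration gives (2). Finally,
$$-\partial_nD_n(x)=\int_0^{x/n}zD_1''(z)\,dz
\ge\theta\int_0^{|x|/n}ze^{-z}\,dz,$$
and $\int_0^1ze^{-z}\,dz>1/4$.
\end{proof}

The next lemma is Watanabe's argument, with $t$ optimized instead of $t=1/2$.

\begin{lem}\label{necessary}
The condition $\epsilon$-$\BM(K,N)$ implies $\GC(K)$.
\end{lem}

\begin{proof}
Put $H_i=-\log\mu(A_i)$. The left side of (\ref{BM}) is at most $1$, so
(\ref{tau}) and (\ref{mean}) give $Kr^2/2\le H_0/t+H_1/(1-t)$. The infimum over
$t$ of the right side is $(\sqrt{H_0}+\sqrt{H_1})^2$.
\end{proof}

For a density $F$ on a probability space, write $\Ent F=\int F\log F$. If
$0\le f\le1$, $a=\int f>0$, and $F=f/a$, then
\begin{equation}\label{var}
\int F(1-f)=1-a-a\int(F-1)^2\ge1-a-2\Ent F,
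\end{equation}
because $(x\log x)''\ge a$ on $(0,1/a]$.

\section{Products of spheres}

\noindent
Let $Y=S^m(R)^\ell$ with $m\ge5$, and let $\sigma$ be its normalized volume. We
denote the maximum distance by $d$ and the Riemannian product distance by $\rho$.
Then $d\le\rho$, and minimal geodesics of $\rho$ are minimal for $d$. The Ricci
curvature equals
$$\Lambda=(m-1)/R^2.$$

In this section $t\in(0,1/2]$, the sets $U_0,U_1\subset Y$ are compact,
$u_i=\sigma(U_i)>0$, and $u=u_0^{1-t}u_1^t$. For $0\le s\le2R$, let
$J_s(U_0,U_1)$ be the compact set of all $y$ such that
$$d(y_0,y)\le t\max\{s,d(y_0,y_1)\},\qquad
d(y,y_1)\le(1-t)\max\{s,d(y_0,y_1)\}$$
for some $y_i\in U_i$. These sets arise as follows. Give a product $Z\times Y$
the maximum distance, and write $A^z=\{y\mid(z,y)\in A\}$. If $z$ is a
$t$-intermediate point between $z_0$ and $z_1$, and $s=d(z_0,z_1)$, then the
triangle inequality shows that
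\begin{equation}\label{section}
I_t(A_0,A_1)^z\supset J_s(A_0^{z_0},A_1^{z_1}).
\end{equation}

Our first lemma measures the gain from $s>0$. As in transport proofs of
stability estimates \cite{FMP}, we keep the term that is usually discarded from
the Jacobian inequality.

\begin{lem}\label{free}
Put $j=\sigma(J_s(U_0,U_1))$, $\lambda=s\sqrt\Lambda$, and $c=1/800$. Then
\begin{align}
j-u&\ge ct\min\{\lambda,\lambda^2\}\min\{u,1-j\},\label{J1}\\
j-u&\ge ctu\min\big\{\lambda^2,\ \min\{1,\lambda^2\}\log(u_0/u_1)\big\}.\label{J2}
\end{align}
\end{lem}

\begin{proof}
\textit{Step 1: transport.}
Let $T_\xi(x)=\exp_x(\xi\nabla\varphi(x))$, $0\le\xi\le1$, be the optimal
transport for the cost $\rho^2$ between the uniform measures on $U_0$ and $U_1$.
Put $v=|\nabla\varphi|$, and let $\E$ be the average over $x\in U_0$. We use the
following facts from \cite{CMS} and \cite[Chapters 11 and 14]{V}. On a Borel set
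$\Omega\subset U_0$ of full measure, $\varphi$ is twice differentiable, $T_t$ is
injective, the pairs $(x,T_1x)\in U_0\times U_1$ are cyclically monotone and are
joined minimally by $T_\xi x$, and $\det dT_\xi>0$. The interpolated measures are
absolutely continuous and obey the Jacobian equation; in particular,
$\det dT_1=u_1/u_0$. In a parallel orthonormal frame, $\mathsf A=dT_\xi$ solves
the Jacobi equation $\mathsf A''+\mathsf{RA}=0$ with $\mathsf A(0)=\mathrm{id}$
and $\mathsf A'(0)=\mathrm{Hess}\,\varphi$. The matrix
$\mathsf U=\mathsf A'\mathsf A^{-1}$ is symmetric, and
$$\mathsf U'+\mathsf U^2+\mathsf R=0,\qquad
(\log\det\mathsf A)''=-\|\mathsf U\|^2-\Lambda v^2,$$
with the Hilbert--Schmidt norm. Consequently $\det dT_t=(u/u_0)e^E$, where
\begin{equation}\label{excess}
E=\int_0^1\min\{\xi,t\}(1-\max\{\xi,t\})(\|\mathsf U\|^2+\Lambda v^2)\,d\xi
\ge\frac t4(Q+\Lambda v^2)
\end{equation}
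and $Q=\int_t^{3/4}\|\mathsf U\|^2d\xi$. The set $\Sigma=T_t(\Omega)$ lies in
$J=J_s(U_0,U_1)$, and $\int_\Sigma\psi\,d\sigma=u\,\E[\psi(T_tx)e^E]$ for Borel
$\psi\ge0$. Therefore
\begin{equation}\label{deficit}
j-u=\sigma(J\setminus\Sigma)+u\,\E[e^E-1]\ge0.
\end{equation}
We may now assume $s>0$. Fix a $C^1$ function $\omega\colon[0,\infty)\to[0,1]$
equal to $1$ on $[0,s/4]$ and to $0$ on $[s/2,\infty)$, with $|\omega'|\le5/s$.

\textit{Step 2: the function $T_tx\mapsto\omega(v(x))$ is $L$-Lipschitz on
$(\Sigma,\rho)$, where $L=20/(ts)$.}
This is a form of Mather's shortening lemma \cite[Chapter 8]{V}; we need a
constant independent of $m$ and $\ell$. Take two transport geodesics
$\gamma,\tilde\gamma$ with speeds $v\ge\tilde v$. Put $p=\gamma_t$,
$q=\tilde\gamma_t$, and $\delta=\rho(p,q)>0$. We may assume
$\tilde v\le s/2\le R$ and $\delta\le1/L\le R/20$, and it suffices to prove
$v-\tilde v\le4\delta/t$. We may thus also assume $\delta\le tv$. Let $z$ be the
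point of $\gamma$ at distance $\delta$ before $p$. By monotonicity,
\begin{align*}
v^2+\tilde v^2&\le\rho(\gamma_0,\tilde\gamma_1)^2+\rho(\tilde\gamma_0,\gamma_1)^2\\
&\le\frac{(tv-\delta)^2}{t}+\frac{\rho(z,\tilde\gamma_1)^2}{1-t}
+\frac{\rho(\tilde\gamma_0,p)^2}{t}+(1-t)v^2.
\end{align*}
Let $\mathbf p=\exp_q^{-1}p$ and $\mathbf z=\exp_q^{-1}z$, and let $\mathbf v$ be
the velocity of $\tilde\gamma$ at $q$. As $\exp_q$ is $1$-Lipschitz,
$\rho(z,\tilde\gamma_1)\le|\mathbf z-(1-t)\mathbf v|$ and
$\rho(\tilde\gamma_0,p)\le|\mathbf p+t\mathbf v|$. Expanding the squares and
using $|\mathbf p|=\delta$ and $|\mathbf z|\le2\delta$, we get
$$2v\delta\le2\tilde v|\mathbf p-\mathbf z|+6\delta^2/t.$$
Within distance $2\delta$ of $q$, the differential of $\exp_q^{-1}$ has norm at
most $(2\delta/R)/\sin(2\delta/R)\le1+\delta^2/R^2$. Hence
$v-\tilde v\le\tilde v\delta^2/R^2+3\delta/t\le4\delta/t$.

\textit{Step 3: proof of \eqref{J1}.}
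If $v>s/4$ on at least half of $U_0$, then (\ref{excess}) and (\ref{deficit})
give $j-u\ge ut\lambda^2/128$, which is enough. Assume otherwise, and extend the
function of Step 2 to the $L$-Lipschitz function
$$\Phi(y)=\sup_{x\in\Omega}\big(\omega(v(x))-L\rho(y,T_tx)\big)_+.$$
Then $\sigma(\Phi=1)\ge u/2$. If $\Phi(y)>0$, some $x$ has $v(x)<s/2$ and
$\rho(y,T_tx)<ts/20$, so that $y\in J$. The Cheeger constant of $(Y,\rho,\sigma)$
is at least $\sqrt{2\Lambda/\pi}\ge\sqrt\Lambda/2$ by \cite{BL}. The coarea
formula thus yields
\begin{equation}\label{cheeger}
\int|\nabla\Phi|\,d\sigma\ge\frac{\sqrt\Lambda}{4}\min\{u,1-j\}.
\end{equation}

We differentiate $\Phi\circ T_t=\omega(v)$ at almost every point of $\Omega$.
Where $v\le s/4$, this gives $\nabla\Phi(T_tx)=0$. Where $v>s/4$, let $\mathbf e$
be the unit tangent of the geodesic. Since $\mathsf R\mathbf e=0$, the vector
$(\mathsf A')^{\top}\mathbf e$ is constant, equal to $\nabla v$. Hence
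$\nabla\Phi(T_tx)=\omega'(v)\mathsf U(t)\mathbf e$. Now
$(\mathsf U\mathbf e)'=-\mathsf U^2\mathbf e$, and $\|\mathsf U\|\le2\sqrt Q$
somewhere in $[t,3/4]$. It follows that
$$|\mathsf U(t)\mathbf e|\le2\sqrt Q+Q
\le\Big(1+\frac4\lambda\Big)\Big(Q+\frac{\lambda^2}{16}\Big)
\le\Big(1+\frac4\lambda\Big)\frac{4E}{t}.$$
Together with $|\nabla\Phi|\le L$, this shows
$|\nabla\Phi(T_tx)|\le L(1+4/\lambda)\min\{1,E\}$. Since
$\min\{1,E\}e^E\le2(e^E-1)$, we obtain from (\ref{deficit})
$$\int|\nabla\Phi|\,d\sigma\le2L(1+4/\lambda)(j-u).$$
Comparison with (\ref{cheeger}) proves (\ref{J1}).

\textit{Step 4: proof of \eqref{J2}.}
We may assume $u_0\ge u_1$. Put $\beta=\min\{1,\lambda^2\}/320$ and
$\chi=\beta\,\omega(\rho(\cdot,U_1))$. Points of $U_0$ with $\chi>0$ belong to
$J$, so $1_J\ge\chi1_{U_0}+(1-\chi)1_\Sigma$. Integration gives
$$j-u\ge\E\big[(u_0-u)\chi(x)+u\big(\chi(x)-\chi(T_tx)+E/2\big)\big].$$
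If $v\le s/4$, both values of $\chi$ are $\beta$, and the integrand is at least
$\beta(u_0-u)\ge\beta tu\log(u_0/u_1)$. If $v>s/4$, then
$|\chi(x)-\chi(T_tx)|\le5\beta tv/s\le t\Lambda v^2/16$, while
$E/2\ge t\Lambda v^2/8$. The integrand is then at least $ut\lambda^2/256$.
\end{proof}

\begin{lem}\label{gain}
The quantity $\Gamma=\log(\sigma(J_s(U_0,U_1))/u)$ has the following properties.
\begin{enumerate}
\item $\Gamma\ge D_{m\ell}(\log(u_1/u_0))$ and
$\Gamma\ge\Lambda\theta\,d(U_0,U_1)^2/2$.
\item $\Gamma\ge c_0t\min\{1,\Lambda s^2\}(2-u_0-u_1)$, where $c_0=c/32$.
\item Given $M,s_0>0$, there are $\eta\in(0,1)$ and $\Lambda_0$, depending only
on $M$ and $s_0$, such that $\Gamma\ge Mts^2$ whenever $\Lambda\ge\Lambda_0$,
$s\le s_0$, and $\min\{u_0,u_1\}\le\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) These are the Riemannian Brunn--Minkowski inequalities \cite{CMS}. They
follow from Step 1 above, since $(\det\mathsf A)^{1/(m\ell)}$ is concave and
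$E\ge\Lambda\theta v^2/2$.

(2) Put $b=2-u_0-u_1$ and $a=ct\min\{1,\lambda^2\}$. By (\ref{J1}),
$j-u\ge a(u(1-u)-(j-u))$, so $j/u-1\ge a(1-u)/2$. If $1-u_0\ge b/4$, then
$1-u\ge1-\sqrt{u_0}\ge b/8$, and $j/u-1\ge ab/16$. Otherwise
$\log(u_0/u_1)\ge u_0-u_1\ge b/2$, and (\ref{J2}) gives $j/u-1\ge ab/2$. In both
cases $\Gamma\ge\log(1+ab/16)\ge ab/32$.

(3) With $M_1=Me^{Ms_0^2}$, it suffices to show $j/u\ge1+M_1ts^2$. Choose
$\Lambda_0$ so that $c\min\{\lambda,\lambda^2\}\ge M_1s^2$ for $s\le s_0$ and
$\Lambda\ge\Lambda_0$. Put
$$\eta_1=(2+2M_1s_0^2)^{-2},\qquad\eta=\eta_1\exp(-1-M_1s_0^2/c).$$
If $u_0\le\eta_1$, then $u\le\sqrt{\eta_1}$. The claim is then immediate for
$j\ge1/2$, and follows from (\ref{J1}) for $j<1/2$. If $u_0>\eta_1$, then
$u_1\le\eta$ and $\log(u_0/u_1)\ge1+M_1s_0^2/c$, so the claim follows from
(\ref{J2}).
\end{proof}

We next show that, when $U_1$ is not small, distant pairs alone produce enough
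intermediate points. Let $V(U_0,U_1)$ be the compact set of $t$-intermediate
points, for $d$, of the pairs in $U_0\times U_1$ with $d(y_0,y_1)\ge R/2$.

\begin{lem}\label{far}
Given $m\ge5$, $R>0$, and $\eta\in(0,1)$, every sufficiently large $\ell$ has the
following property: $\sigma(V(U_0,U_1))\ge u$ for all $t\in(0,1/2]$ and all
$U_0,U_1$ with $u_1\ge\eta$.
\end{lem}

\begin{proof}
In this proof, $C$ denotes constants depending only on $m$ and $R$. Put
$H_i=-\log u_i$. The entropies of the $\ell$ marginals of the density
$1_{U_i}/u_i$ have sum at most $H_i$. Hence there is a factor $S=S^m(R)$ on which
the two marginal densities $F_i$ satisfy $\Ent F_i\le2H_i/\ell$. Write
$Y=S\times Y'$. Let $f_i(z)=u_iF_i(z)$ and $h(z)$ be the measures of the sections
of $U_i$ and of $V=V(U_0,U_1)$ over $z\in S$. Put $\alpha_i=\|F_i-1\|_1$ and
$$\mathcal E=\Ent F_0+\Ent F_1\le2(H_0+H_1)/\ell.$$
Pinsker's inequality says that $\alpha_i^2\le2\Ent F_i$. Since
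$H_1\le-\log\eta$, we can make $\alpha_1$ as small as we wish, and
$H_1\le\sqrt\ell$, by taking $\ell$ large.

Choose $z\in S$ and a unit tangent vector $\mathbf e$ at $z$ uniformly.
Independently, choose $a\in[R/2,R]$ with a fixed density that is smooth on
$\mathbb R$. Set
$$z_0=\exp_z\Big(-\frac{ta}{1-t}\mathbf e\Big),\qquad z_1=\exp_z(a\mathbf e).$$
Each of the three points is uniform, $z$ is a $t$-intermediate point of the other
two, and $s=d(z_0,z_1)\in[R/2,2R]$. Note that $\Lambda s^2\ge1$. The pair
$(z_0,z_1)$ has a density $k_t$ on $S\times S$, smooth jointly with
$t\in[0,1/2]$, and the pair $(z,z_1)$ has density $k_0$. In particular,
$|k_t-k_0|\le Ct$. Define
$$G(z)=\E[F_1(z_1)\,|\,z],\quad
p_0(z_0)=\E\Big[\frac{F_1(z_1)}{G(z)}\,\Big|\,z_0\Big],\quad
p_1(z_1)=\E\Big[\frac{F_0(z_0)}{G(z)}\,\Big|\,z_1\Big].$$
As $G(z)=1+\int k_0(z,\cdot)(F_1-1)$, we have $|G-1|+|\nabla G|\le C\alpha_1$.
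Thus $G\ge1/2$ and $|G(z)-G(z_0)|\le Ct\alpha_1$. Also
$$\big|\E[F_1(z_1)\,|\,z_0]-G(z_0)\big|
=\Big|\int(k_t-k_0)(z_0,\cdot)(F_1-1)\Big|\le Ct\alpha_1$$
and $|\E[F_0(z_0)\,|\,z_1]-1|\le C\alpha_0$. Therefore
\begin{equation}\label{p}
\int p_0=1,\qquad|p_0-1|\le Ct\alpha_1,\qquad|p_1-1|\le C(\alpha_0+\alpha_1).
\end{equation}
The number $\mathcal N=\int F_0p_0=1+\int(F_0-1)(p_0-1)$ satisfies
$|\mathcal N-1|\le Ct\alpha_0\alpha_1$. This is small, and at most
$Ct\mathcal E$.

Let $\E^*$ be the expectation obtained by weighting the law of the triple with
$F_0(z_0)F_1(z_1)/(\mathcal NG(z))$. Under the new law, $z_i$ has density
$F_ip_i/\mathcal N$. By (\ref{p}) and $x\log x\ge x-1$,
\begin{align*}
\mathcal N\,\E^*\log F_0(z_0)&=\int p_0(F_0\log F_0-F_0+1)+\mathcal N-1
\le C\mathcal E,\\
\mathcal N\,\E^*\log F_1(z_1)&\ge\int(p_1-1)(F_1-1)\ge-C\mathcal E.
\end{align*}
Write $h(z)=f_0(z_0)^{1-t}f_1(z_1)^te^\Gamma$. Since $s\ge R/2$, the inclusion
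(\ref{section}) holds with $V$ on the left. Hence $\Gamma$ obeys the lower bounds
of Lemma~\ref{gain} for the sections in $Y'$. We have
$$\sigma(V)=\E\big[h(z)F_1(z_1)/G(z)\big]
\ge\mathcal N\,\E^*\big[h(z)/F_0(z_0)\big],$$
so Jensen's inequality gives
\begin{equation}\label{loss}
\log\frac{\sigma(V)}u\ge\log\mathcal N+t\,\E^*\log\frac{F_1(z_1)}{F_0(z_0)}
+\E^*\Gamma\ge\E^*\Gamma-\frac{Ct(H_0+H_1)}{\ell}.
\end{equation}

Suppose that $H_0\le\sqrt\ell$. Then $\alpha_0$ is small too, and
$p_i/\mathcal N\ge1/2$. Lemma~\ref{gain}(2), (\ref{var}), and
$1-e^{-H}\ge H/(1+H)$ give
$$\E^*\Gamma\ge\frac{c_0t}2(2-u_0-u_1-2\mathcal E)
\ge\frac{c_0t}2\Big(\frac1{1+\sqrt\ell}-\frac4\ell\Big)(H_0+H_1).$$
Suppose instead that $H_0>\sqrt\ell$. For large $\ell$, we have
$$\E^*\log(f_1(z_1)/f_0(z_0))\ge H_0-H_1-C\mathcal E\ge H_0/2.$$
Lemma~\ref{gain}(1), Jensen's inequality, and Lemma~\ref{D}(2) then give
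$$\E^*\Gamma\ge D_{m\ell}(H_0/2)\ge\frac{tH_0}{24m\sqrt\ell}
\ge\frac{t(H_0+H_1)}{48m\sqrt\ell}.$$
In either case, the right side of (\ref{loss}) is nonnegative for large $\ell$.
\end{proof}

\section{Removal of the error}

\noindent
Let $(W,d,\nu)$ be as in Theorem~\ref{main}. We need three standard facts about
closed weighted manifolds. Given bounded probability densities $F_0,F_1$, let
$(w_\xi)_{0\le\xi\le1}$ be the random geodesic of the quadratic optimal transport
between them. Let $F_t$ be the density of $w_t$, and put
$\mathsf w^2=\E\,d(w_0,w_1)^2$. There are positive constants $\kappa,k,C_W,c_W$,
depending only on $W$, such that, with $x=\mathsf w\sqrt{\kappa/k}$,
\begin{gather}
e^{-\Ent F_t/k}\ge\frac{\sinh((1-t)x)}{\sinh x}e^{-\Ent F_0/k}
+\frac{\sinh(tx)}{\sinh x}e^{-\Ent F_1/k},\label{W1}\\
\mathsf w^2\le C_W(\Ent F_0+\Ent F_1),\label{W2}\\
\nu(\{d(\cdot,B)<s\})\ge\nu(B)^{1/(1+c_Ws)}
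\qquad(B\subset W\text{ Borel},\ s>0).\label{W3}
\end{gather}
The first is the entropic curvature-dimension condition \cite{EKS}, for
$k=\dim W+1$ and a lower bound $-\kappa$ on the $k$-Ricci curvature. The second
follows from Talagrand's inequality \cite{OV}. The third comes from integrating
$\nu^+(B)\ge-c_W\nu(B)\log\nu(B)$, where $\nu^+$ is the Minkowski content. This
in turn follows from the usual isoperimetric inequality
$\nu^+(B)\ge\mathrm{const}\cdot\min\{\nu(B),1-\nu(B)\}^{1-1/k}$.

Let $\mu=\nu\otimes\sigma$ on $W\times Y$, where $R\ge4\diam W$. Take
$t\in(0,1/2]$ and compact sets $A_0,A_1\subset W\times Y$ with
$a_i=\mu(A_i)>0$. Put
$$r=d(A_0,A_1),\qquad\Delta=\log\frac{\mu(I_t(A_0,A_1))}{a_0^{1-t}a_1^t}.$$
Let $f_i(w)=\sigma(A_i^w)$, $F_i=f_i/a_i$, and $h(w)=\sigma(I_t(A_0,A_1)^w)$.
Along the random geodesic, put $s=d(w_0,w_1)$ and define $\Gamma$ by
$$h(w_t)=f_0(w_0)^{1-t}f_1(w_1)^te^\Gamma.$$
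By (\ref{section}), $\Gamma$ obeys the lower bounds of Lemma~\ref{gain} with
$U_i=A_i^{w_i}$. Jensen's inequality gives
$\log\int h\,d\nu\ge\E\log h(w_t)-\Ent F_t$, and
$\E\log f_i(w_i)=\log a_i+\Ent F_i$. We combine this with (\ref{W1}), the bound
$\sinh(tx)/\sinh x\ge te^{-(1-t^2)x^2/6}$, and (\ref{mean}), and find
\begin{equation}\label{transport}
\Delta\ge\E\Gamma-\frac{\kappa\theta\mathsf w^2}2
+D_k\Big(\Ent F_0-\Ent F_1-\frac{(1-2t)\kappa\mathsf w^2}6\Big).
\end{equation}

\begin{lem}\label{log}
Let $0<K_1<K'$. There are $R$ and $c_1>0$ such that, for every sufficiently large
$m$ and every $\ell$ sufficiently large in terms of $m$,
$$\Delta\ge K_1\theta r^2/2\qquad\text{and}\qquad\Delta\ge c_1\theta\mathsf w^2$$
for all $A_0,A_1$, and $t$ as above.
\end{lem}

\begin{proof}
We choose the constants in the following order. First take $b\ge1$ with
$K_1(1+1/b)<K'$, and $R\ge4\diam W$ with $c_WR\ge4(b+1)$. Put
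$$C_1=K_1(1+\kappa C_W)/2,\qquad r_0^2=\min\{1/(4K_1),\,c_0/(2C_1)\}.$$
Let $\mathsf h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. Next take
$M\ge\kappa+K_1$ so large that $\delta=C_1/M$ is at most $1/2$ and
\begin{equation}\label{M}
\sqrt{(1-\delta)K'/2}>\sqrt{K_1(1+1/b)/2}+2\sqrt{\mathsf h(\delta)}/r_0.
\end{equation}
Let $\eta$ and $\Lambda_0$ be given by Lemma~\ref{gain}(3) with $s_0=\diam W$.
Take any $m\ge5$ for which
\begin{equation}\label{Lambda}
\Lambda>\max\{\Lambda_0,\ 2M,\ 2C_1/c_0,\ 8r_0^{-2}\log(1/\eta)\},
\end{equation}
and finally take $\ell$ as in Lemma~\ref{far}.

Call $(w_0,w_1)$ \textit{good} if $s<r$ or $\min\{f_0(w_0),f_1(w_1)\}\le\eta$.
When $s<r$, the two sections are at distance at least $r$ in $Y$. Parts (1) and
(3) of Lemma~\ref{gain} therefore give
\begin{equation}\label{good}
\Gamma\ge M\theta\max\{r,s\}^2\quad\text{for good pairs}.
\end{equation}
Let $\bar w$ be a maximum point of the upper semicontinuous function $f_1$. If
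$f_1(\bar w)\le\eta$, every pair is good. Then (\ref{transport}) gives
$\Delta\ge K_1\theta\max\{r,\mathsf w\}^2$, and we are done.

Assume from now on that $f_1(\bar w)>\eta$. If $d(w,w')<tR/2$, then
$$I_t(A_0,A_1)^w\supset V(A_0^{w'},A_1^{\bar w}),$$
because $d(w,\bar w)\le\diam W\le(1-t)R/2$. By Lemma~\ref{far},
$h(w)\ge f_0(w')^{1-t}f_1(\bar w)^t$. Put $p=1+c_WtR/2$, so that
$(1-t)p\ge1+bt$. By (\ref{W3}) and Minkowski's integral inequality,
$$f_1(\bar w)^{-t}\int h\,d\nu\ge\int_0^\infty\nu(f_0^{1-t}>y)^{1/p}\,dy
\ge\|f_0^{1-t}\|_p\ge\|f_0\|_{1+bt}^{1-t}.$$
Every density $F$ satisfies $\log\|F\|_q\ge(1-1/q)\Ent F$ for $1<q\le\infty$.
With the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{entropy}
\Delta\ge\frac{b\theta}{1+bt}\Ent F_0+t\Ent F_1
\ge\frac{\theta}{1+1/b}\big(\sqrt{\Ent F_0}+\sqrt{\Ent F_1}\big)^2.
\end{equation}
By (\ref{W2}), the second assertion holds with $c_1=\min\{K_1,1/(2C_W)\}$.

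Suppose that the first assertion fails. Then $r>0$, so $a_0+a_1\le1$. From
(\ref{entropy}),
\begin{equation}\label{small}
\sqrt{\Ent F_0}+\sqrt{\Ent F_1}\le r\sqrt{K_1(1+1/b)/2}.
\end{equation}
In particular, $\Ent F_0+\Ent F_1\le K_1r^2$, and (\ref{W2}) and
(\ref{transport}) give
\begin{equation}\label{upper}
\E\Gamma\le C_1\theta r^2.
\end{equation}
Using Lemma~\ref{gain}(1) when $s<r$ and Lemma~\ref{gain}(2) when $s\ge r$, we
have
$$\Gamma\ge c_0\theta\min\{1,\Lambda r^2\}\big(2-f_0(w_0)-f_1(w_1)\big).$$
Taking expectations and using (\ref{var}), we get
$$C_1r^2\ge c_0\min\{1,\Lambda r^2\}(1-2K_1r^2).$$
Since $\Lambda>2C_1/c_0$, this forces $r\ge r_0$.

Now let $B_i=\{f_i>\eta\}\subset W$. By (\ref{good}) and (\ref{upper}), a pair is
good with probability at most $\delta$. Hence $\int_{B_i}F_i\,d\nu\ge1-\delta$.
Jensen's inequality on $B_i$ and on its complement gives
\begin{equation}\label{Bi}
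-(1-\delta)\log\nu(B_i)\le\Ent F_i+\mathsf h(\delta).
\end{equation}
Moreover, $d(B_0,B_1)\ge r$. Otherwise $Y$ would contain two compact sets of
measure greater than $\eta$ at distance at least $r_0$. Lemma~\ref{gain}(1) with
$t=1/2$ would give $\eta e^{\Lambda r_0^2/8}\le1$, contrary to (\ref{Lambda}).

We apply $\GC(K')$ to $B_0$ and $B_1$. With (\ref{small}) and (\ref{Bi}), it
gives
$$r\sqrt{(1-\delta)K'/2}\le r\sqrt{K_1(1+1/b)/2}+2\sqrt{\mathsf h(\delta)}.$$
As $r\ge r_0$, this contradicts (\ref{M}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{necessary}, $\epsilon$-$\BM(K',n)$ implies $\GC(K')$. Fix
$K<K_2<K_1<K'$, and fix $R,m,\ell$ as in Lemma~\ref{log}. Below, constants $C$
and lower bounds on $N$ do not depend on $A_0,A_1$, or $t$, and $C$ does not
depend on $N$.

First let $A_0,A_1$ be compact and of positive measure. By symmetry, we may
assume $t\le1/2$. Put $n_0=k+m\ell$ and
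$$x=\log\frac{a_1}{a_0}-\frac{(1-2t)\kappa\mathsf w^2}6,\qquad
y=\frac{(1-2t)(K_2r^2+\kappa\mathsf w^2)}6.$$
Lemma~\ref{gain}(1) and Jensen's inequality give
$$\E\Gamma\ge D_{m\ell}\big(\log(a_1/a_0)+\Ent F_1-\Ent F_0\big).$$
Hence, by (\ref{transport}) and Lemma~\ref{D}(1),
\begin{equation}\label{dimension}
D_{n_0}(x)\le\Delta+\kappa\theta\mathsf w^2/2.
\end{equation}
By (\ref{tau}) and (\ref{mean}), inequality (\ref{BM}) with $\epsilon=0$ follows
for large $N$ from $\Delta\ge K_2\theta r^2/2+D_N(x+y)$. The quantities
$r,\mathsf w,y$ are bounded. By Lemma~\ref{D}, it therefore suffices to prove
\begin{equation}\label{goal}
\Delta\ge K_2\theta r^2/2+D_{N/2}(x)+2\theta y^2/N.
\end{equation}

Choose $n_1\ge n_0$ so that $(n_1-n_0)/4$ is an upper bound for
$(K_2r^2+\kappa\mathsf w^2)/2+y^2$, and let $N\ge2n_1$. If $|x|\ge n_1$, then
$$D_{N/2}(x)\le D_{n_1}(x)\le D_{n_0}(x)-(n_1-n_0)\theta/4,$$
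and (\ref{goal}) follows from (\ref{dimension}). If $|x|\le n_1$, then
Lemma~\ref{D}(2), (\ref{dimension}), and Lemma~\ref{log} give
$$D_{N/2}(x)\le\frac{2\theta x^2}N\le\frac{6n_1}ND_{n_1}(x)
\le\frac{6n_1}ND_{n_0}(x)\le\frac{C\Delta}N.$$
Lemma~\ref{log} also gives $\theta y^2\le C\Delta$. The right side of
(\ref{goal}) is thus at most $(K_2/K_1+C/N)\Delta$, which proves (\ref{goal}) for
large $N$.

For arbitrary nonempty compact sets, apply the result to their closed
$\delta$-neighborhoods. The corresponding sets of intermediate points decrease to
$I_t(A_0,A_1)$ as $\delta\to0$. Borel sets are then covered by inner regularity
and the monotonicity of $\tau^{(t)}_{K,N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{group}]
Let $W$ be a closed connected Riemannian $4$-manifold with the given fundamental
group, with normalized volume. Of two disjoint sets, one has measure at most
$1/2$. Hence $W$ satisfies $\GC(K')$ with $K'=2\log2/(\diam W)^2$. Apply
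Theorem~\ref{main} with $K=K'/2$ and $N=n$, and multiply the distance by
$\sqrt{K/(n-1)}$. The spheres are simply connected, so the fundamental group is
unchanged.
\end{proof}

\section{Concentration limits}

\noindent
Given two metric measure spaces, pull back their sets of $1$-Lipschitz functions
to $[0,1]$ by measure-preserving maps. The \textit{observable distance}
$d_{\mathrm{conc}}$ is the infimum, over these maps, of the Hausdorff distance
between the two sets with respect to the Ky Fan metric
$$\inf\{\delta>0\mid\mathrm{Leb}(|\varphi-\psi|>\delta)\le\delta\}.$$
It defines the \textit{concentration topology}; see \cite{G,Sh}. For two measures
on a common metric space, $d_{\mathrm{conc}}$ is at most twice their Prokhorov
distance. A convergent sequence keeps its limit when the distances are multiplied
by factors tending to $1$.

\begin{proof}[Proof of Theorem~\ref{limits}]
We start with an observation. Suppose that $d_{\mathrm{conc}}(X,X')<\delta$ and
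that $A_0,A_1\subset X$ are at distance $r$. Then
\begin{equation}\label{transfer}
\begin{gathered}
X'\text{ contains sets }A_0',A_1'\text{ with}\\
\mu'(A_i')\ge\mu(A_i)-\delta\quad\text{and}\quad d(A_0',A_1')\ge r-2\delta.
\end{gathered}
\end{equation}
Indeed, approximate $d(\cdot,A_0)$ by a $1$-Lipschitz function $\psi$ on $X'$,
and take $\{\psi\le\delta\}$ and $\{\psi\ge r-\delta\}$. Thus $\GC(K)$ is a
closed condition, and Lemma~\ref{necessary} shows that (2) implies (1). Clearly
(3) implies (2).

Assume (1). We first reduce to compact $X$. Condition $\mu$ on a compact set of
measure at least $e^{-\delta}$, and pass to the support. Then (\ref{GC}) holds
with an extra term $2\sqrt\delta$ on the right. For disjoint sets, the right side
of (\ref{GC}) is at least $\sqrt{\log2}$. Dividing the distance by
$1+2\sqrt{\delta/\log2}$ therefore restores $\GC(K)$. These compact spaces
converge to $X$ as $\delta\to0$.

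Next we approximate a compact $X$ by manifolds. Approximate $\mu$ by a finitely
supported measure. Join each two of its atoms by an edge whose length is their
distance. The resulting graph contains the atoms isometrically and has diameter
at most $2\diam X$. A finite connected metric graph is a Gromov--Hausdorff limit
of closed connected Riemannian surfaces, obtained by replacing the edges by thin
tubes. Give these surfaces smooth positive densities approximating the atoms. We
get weighted surfaces $W_j\to X$ of uniformly bounded diameter.

Suppose that $0<K''<K$. We claim that $W_j$ satisfies $\GC(K'')$ for large $j$.
Otherwise, along a subsequence, $W_j$ contains two sets violating $\GC(K'')$.
Their measures are bounded away from $0$ by the diameter bound, and their
distance is at least $\sqrt{2\log2/K''}$. We may assume that their measures
converge and that their distance tends to some $r>0$. Transferring them to $X$ by
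(\ref{transfer}) and using $\GC(K)$, we get $r\sqrt{K/2}\le r\sqrt{K''/2}$, a
contradiction.

When $K>0$, we can therefore rescale the $W_j$ by factors tending to $1$ so that
each satisfies $\GC(K_j)$ for some $K_j>K$. When $K=0$, this holds without
rescaling, as in the proof of Corollary~\ref{group}. Apply Theorem~\ref{main} to
$W_j$ with a curvature strictly between $K$ and $K_j$. It gives compact geodesic
spaces $W_j\times Y$ satisfying $0$-$\BM(K,N)$ for some $N$, with
$\Lambda=(m-1)/R^2$ as large as we wish.

If $\varphi$ is $1$-Lipschitz on $W_j\times Y$, then
$\bar\varphi(w)=\int\varphi(w,\cdot)\,d\sigma$ is $1$-Lipschitz on $W_j$. Since
$d\le\rho$, the Lichnerowicz inequality on $Y$ gives
$\|\varphi-\bar\varphi\|_2^2\le1/\Lambda$. Conversely, $1$-Lipschitz functions on
$W_j$ lift to the product. Hence
$$d_{\mathrm{conc}}(W_j\times Y,\,W_j)\le\Lambda^{-1/3}.$$
Choosing $\Lambda\ge j$ proves (3).
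\end{proof}

\end{document}
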